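\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}^p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\zrep}{\zeta^{\mathrm{rep}}}

\title{Fully Bayesian prediction with the Kennedy-O'Hagan calibration model: oracle inequalities at all noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{TW18} prove that the Kennedy-O'Hagan predictor is consistent. For exact data their bound involves the least favorable calibration parameter, and for noisy data it requires a variance ratio tuned by hand. We study the fully Bayesian predictor, with priors on the calibration parameter, both variances and the scale of the kernel. We prove an oracle inequality that involves the discrepancy only at the most favorable calibration parameter. It holds uniformly in the noise level, zero included, and the computer model need not be smooth. For H\"older computer models we prove a lower bound that matches every term.
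\end{abstract}

\section{Introduction}

A computer model of a physical system usually contains parameters that cannot be measured, and it remains imperfect however they are chosen. \cite{KO01} handle both difficulties by writing the physical response as the computer output at an unknown \textit{calibration parameter} $\theta$ plus a \textit{discrepancy}, which receives a Gaussian process prior. We abbreviate their names as KO. The resulting estimate of $\theta$ can depend strongly on the prior \citep{TW16}, so the case for the method rests largely on its predictions.

\cite{TW18} study these predictions for a Mat\'ern kernel of smoothness $\upsilon$ in dimension $d$. Put $m=\upsilon+d/2$ and let $\epsilon(\cdot,\theta)$ be the discrepancy at $\theta$. For exact data with fill distance $h$, their Theorem 1 bounds the error by a multiple of $h^\upsilon\sup_\theta\|\epsilon(\cdot,\theta)\|_{H^m}$. For $n$ noisy observations, their Theorems 3 and 4 give the rate $n^{-m/(2m+d)}$ for the predictive mean and variance, when the ratio of the two variances is a prescribed power of $n$. They leave open the analysis of the fully Bayesian procedure. They also argue heuristically that calibration improves the error by a constant factor.

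Later work has refined these results. \cite{TWW20} obtain faster rates under a source condition imposed at every $\theta$. \cite{DC18} give finite-sample bounds in terms of the native norm of the discrepancy, and calibrate by minimizing this norm. Theirs is the closest earlier work on the dependence on $\theta$. The bounds in both papers are for a suitably tuned smoothing parameter. \cite{XX21} and \cite{GXW22} derive rates for modified calibration models, and \cite{K21} prove consistency of an empirical Bayes version of the KO method.

More is known when there is no computer model. At a fixed positive noise level, adaptation by rescaling a Gaussian prior is studied by \cite{SVZ13}, \cite{SV15}, \cite{RS17} and \cite{FB23}; see also \cite{R25} for random designs. Exact data with estimated hyper-parameters are treated by \cite{T20} and \cite{K20}. Minimax rates that connect the two regimes appear in \cite{D25} and \cite{SA26}. To our knowledge, no earlier result shows that the KO posterior is optimal across noise levels, or determines the cost of a rough computer model when the data are accurate.

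This paper answers both questions. Our main result, Theorem \ref{th:oracle}, is an oracle inequality for the KO posterior. Here is a special case. Suppose the computer model has $p$ parameters and is $\beta$-H\"older in the control variables, and that at \textit{one} value of $\theta$ the discrepancy has $H^s$ norm at most $R$, where $0<s\le m$. Let $\sigma_0\ge0$ be the noise level. Under a stratified random design, the squared $L_2$ error of the posterior mean is at most of order
\begin{equation}\label{Psi}
\Psi_n=R^2n^{-2s/d}+R^{\frac{2d}{2s+d}}\Big(\frac{\sigma_0^2}{n}\Big)^{\frac{2s}{2s+d}}+\big(\sigma_0^2+n^{-2\beta/d}\big)\frac{p\log n}{n}.
\end{equation}
The priors depend on none of $n,R,s,\beta,\sigma_0$. In the worst case no predictor does better, under any design chosen without reference to the computer model. Thus the roughness of the model acts like extra noise of size $n^{-\beta/d}$, but only in the parametric term.

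Section \ref{Sec:KO} describes the KO method and our priors. Section \ref{Sec:Theory} contains the upper and lower bounds. Section \ref{Sec:disc} discusses their meaning and limitations. The proofs are collected in Appendix \ref{App}.

\section{Review on the Kennedy-O'Hagan Method}\label{Sec:KO}

\subsection{The Model and the Priors}

Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. At distinct points $\bx=(x_1,\ldots,x_n)$ of $\Omega$ we observe
\[
\by=\zeta(\bx)+e,\qquad e\sim N(0,\sigma_0^2I_n),\quad\sigma_0\ge0.
\]
The true process $\zeta$ is a fixed square integrable function, and $e$ is independent of $\bx$. The computer model $y^s$ is a known, bounded, measurable function on $\Omega\times\Theta$, where $\Theta$ is any measurable space. We write $y_\theta=y^s(\cdot,\theta)$ and $\epsilon(\cdot,\theta)=\zeta-y_\theta$.

The KO method analyzes the data under the working model
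\begin{equation}\label{model}
\by=\zrep(\bx)+\sigma e',\qquad\zrep=y_\theta+\delta,\qquad e'\sim N(0,I_n).
\end{equation}
Here $\delta$ is a centered Gaussian process with covariance $\tau^2C_\gamma$, and $C_\gamma$ is the Mat\'ern correlation with fixed smoothness $\upsilon>0$. Its spectral density is a constant multiple of $\gamma^{2\upsilon}(4\upsilon\gamma^2+|\xi|^2)^{-m}$. We assume throughout that the prior $\pi$ has the following properties.
\begin{itemize}
\item The parameters $\theta,\sigma,\tau,\gamma$ are independent.
\item Each of $\log\sigma$ and $\log\tau$ has a density whose logarithm is Lipschitz on $\R$.
\item $\gamma>0$ and $E\exp(c\gamma^d)<\infty$ for some $c>0$.
\end{itemize}
For instance, $\sigma$ and $\tau$ may be half-Cauchy, and $\gamma^d$ may have a gamma distribution as in \cite{VZ09}. Unlike \cite{TW18}, we do not assume compact supports.

\subsection{The Posterior Distribution}

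Let $\Sigma_\gamma=(C_\gamma(x_i,x_j))_{ij}$, and write $\Sigma_*$ for this matrix at $\gamma=1$. Define
\[
a=\tau\gamma^\upsilon,\qquad z=\by-y_\theta(\bx),\qquad V=\tau^2\Sigma_\gamma+\sigma^2I_n,\qquad Q=z^\T V^{-1}z.
\]
The likelihood of $(\theta,\sigma,\tau,\gamma)$ is $(2\pi)^{-n/2}(\det V)^{-1/2}e^{-Q/2}$. We denote its prior mean by $M(\by)$. If $\sigma_0>0$, then $M(\by)$ is finite almost surely. If it is infinite for exact data, we restrict the prior to $\{a\ge t\}$ for any sufficiently small $t>0$; our bounds do not depend on $t$. The KO predictor is $\hat\zeta=E(\zrep|\by)$.

Let $\mathcal H$ be the native space of $\tau^2C_\gamma$ on $\R^d$, and let $|f|_m^2=\int|\xi|^{2m}|\tilde f(\xi)|^2d\xi$, with $\tilde f$ the Fourier transform. The form of the spectral density gives, up to constants depending only on $\upsilon$ and $d$,
\begin{equation}\label{native}
|f|_m\lesssim a\|f\|_{\mathcal H}\lesssim|f|_m+\gamma^m\|f\|_{L_2(\R^d)}.
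\end{equation}
Given $\by$ and $(\theta,\sigma,\tau,\gamma)$, the process $\delta$ is Gaussian. Its covariance is dominated by the prior covariance, and that of $\delta(\bx)$ is also dominated by $\sigma^2I_n$. Its mean $\hat\delta$ attains the minimum in
\begin{equation}\label{Q}
Q=\min_{g\in\mathcal H}\big\{\sigma^{-2}|z-g(\bx)|^2+\|g\|_{\mathcal H}^2\big\}.
\end{equation}
When $\sigma=0$, this is read as the minimum of $\|g\|_{\mathcal H}^2$ subject to $g(\bx)=z$.

\section{Theoretical Studies}\label{Sec:Theory}

We fix an integer $r\ge m$, which is used only in the analysis. All polynomials have degree at most $r$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\Omega,\upsilon,r$, the priors of $\sigma,\tau,\gamma$, and a number $A$ introduced below. They do not depend on $n,\zeta,\sigma_0,y^s$ or the prior of $\theta$. We write $\|\cdot\|$ for the $L_2(\Omega)$ norm, and
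\[
\|g\|_n^2=\frac1n\sum_{i=1}^ng(x_i)^2,\qquad\|g\|_*^2=\|g\|^2+\|g\|_n^2.
\]
Functions in $H^m(\Omega)$ are extended to $\R^d$ with comparable norm. The roughness of the computer model at scale $t$ is
\[
\varrho(t)=\sup_{\theta,\theta'\in\Theta}\ \sup_{x\in\Omega}\ \inf_{P}\ \sup_{B(x,t)\cap\Omega}|y_\theta-y_{\theta'}-P|,
\]
where $P$ ranges over polynomials. If the $y_\theta$ are bounded in $C^\beta(\Omega)$ and $r\ge\beta$, then $\varrho(t)=O(t^\beta)$.

\subsection{A Function Approximation Perspective}

We begin with two facts about the Mat\'ern prior that hold for every design. For $0<b\le1$, partition $\Omega$ into the Voronoi cells of a maximal $b$-separated subset. Each cell contains a ball of radius $cb$ and lies in a ball of radius $b$ centered in $\Omega$. Let $\mathcal P_b$ be the space of piecewise polynomials on these cells, so that $\dim\mathcal P_b\asymp b^{-d}$. Let $T_b$ be the $L_2(\Omega)$ projection onto $\mathcal P_b$.

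\begin{lemma}\label{le:approx}
For $f\in H^m(\R^d)$,
\[
\sum_{\text{cells }Z}\sup_Z|f-T_bf|^2\lesssim b^{2\upsilon}|f|_m^2.
\]
Given $\tau$ and $\gamma$, the prior variance of $(\delta-T_b\delta)(x)$ is $\lesssim a^2b^{2\upsilon}$ for all $x\in\Omega$. The eigenvalues of $\tau^2\Sigma_\gamma$, apart from the $\dim\mathcal P_b$ largest, have sum $\lesssim na^2b^{2\upsilon}$.
\end{lemma}

The next lemma takes the place of a compactness assumption on $\gamma$.

\begin{lemma}\label{le:det}
Let $G(\gamma)=C^n(1+\gamma n^{-1/d})^{mn}$ with a suitable constant $C$. Then
\[
\det(\tau^2\Sigma_\gamma)^{-1/2}\le a^{-n}G(\gamma)(\det\Sigma_*)^{-1/2},
\]
and the prior mean of $G(\gamma)$ is at most $e^{C'n}$.
\end{lemma}

Suppose now that the data are exact and that the working model sets $\sigma=0$. Lemma \ref{le:det} shows that the likelihood decays at least like the $n$th power of the reciprocal of $|\hat\delta|_m$. The posterior therefore discards values of $\theta$ that need a large discrepancy, even if the good values have exponentially small prior probability.

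\begin{theorem}\label{th:exact}
Suppose $\sigma_0=\sigma=0$, and let $\bx$ be any design whose fill distance $h=\sup_{x\in\Omega}\min_i|x-x_i|$ is below a constant $h_0$. Let $R\in[e^{-n},e^n]$ satisfy $\inf_\theta\|\epsilon(\cdot,\theta)\|_{H^m(\Omega)}\le R$ and
\begin{equation}\label{mass}
\pi\big\{\theta:\ \epsilon(\bx,\theta)=g(\bx)\text{ for some }g\text{ with }\|g\|_{H^m(\Omega)}\le R\big\}\ge e^{-n}.
\end{equation}
Then
\[
\sup_{x\in\Omega}\Big\{|\hat\zeta(x)-\zeta(x)|^2+\mathrm{Var}\big(\zrep(x)|\by\big)\Big\}\lesssim R^2h^{2\upsilon}+\varrho(Ch)^2.
\]
\end{theorem}

For $R=\sup_\theta\|\epsilon(\cdot,\theta)\|_{H^m(\Omega)}$, condition (\ref{mass}) is trivial and $\varrho(Ch)\lesssim Rh^\upsilon$. This gives the error bound in Theorem 1 of \cite{TW18}. But the supremum can usually be replaced by the infimum. Suppose $\theta$ is uniform on $[0,1]^p$, $y^s$ is Lipschitz in $\theta$, and the design points are separated by a power of $1/n$. Then $y_\theta-y_{\theta'}$ is interpolated by a sum of bump functions with $H^m$ norm $n^{O(1)}|\theta-\theta'|$. Hence, for large $n$, (\ref{mass}) holds with
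\[
R=\inf_\theta\|\epsilon(\cdot,\theta)\|_{H^m(\Omega)}+e^{-\sqrt n}.
\]

\subsection{A Nonparametric Regression Perspective}

From now on $\sigma$ is given its prior, and $\sigma_0\ge0$ is unknown. Fix $A\ge1$. We consider two designs.
\begin{itemize}
\item \textit{Uniform design}: the $x_i$ are independent and uniform on $\Omega$. Put $\ell_n=(\log n/n)^{1/d}$.
\item \textit{Stratified design}: $n$ is even, and $\Omega$ is divided into $n/2$ strata of equal volume and diameter at most $An^{-1/d}$. Two uniform points are drawn from each stratum, all independently. Put $\ell_n=n^{-1/d}$.
\end{itemize}
For the analysis we split the design into two independent halves $\bx'$ and $\bx''$. In the uniform case $\bx'$ consists of the first $\lfloor n/2\rfloor$ points. In the stratified case it consists of the first point of each stratum. We now set $h=C_0\ell_n$, where $C_0$ is a large constant.

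\begin{lemma}\label{le:design}
With probability at least $1-C/n$ the following hold.
\begin{itemize}
\item[(a)] Every ball centered in $\Omega$ with radius $t\in[C\ell_n,1]$ contains $\asymp nt^d$ points of each half.
\item[(b)] $\sup_ZP^2\lesssim(nh^d)^{-1}\sum_{x\in\bx'\cap Z}P(x)^2$ for every cell $Z$ at scale $h$ and every polynomial $P$.
\item[(c)] $\det\Sigma_*\ge(cn^{-2\upsilon/d})^n$.
\end{itemize}
\end{lemma}

Part (a) and Lemma \ref{le:approx} imply
\begin{equation}\label{star}
\|f-T_bf\|_*\lesssim b^m|f|_m,\qquad h\le b\le1.
\end{equation}

We also need a measure of the size of the computer model. Call a pair $(\omega,K)$, with $\omega>0$ and $\log n\le K\le n$, \textit{admissible} if there are a partition $\{\Theta_j\}$ of $\Theta$, points $\theta_j\in\Theta_j$ and functions $w_j$ on $\Omega$ such that
\begin{equation}\label{adm}
\pi(\Theta_j)\ge e^{-K},\qquad\sup_{\theta\in\Theta_j}|y_\theta-y_{\theta_j}|\le w_j\le\omega,\qquad\|w_j\|^2\le\omega^2K/n.
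\end{equation}
If $\theta$ is uniform on $[0,1]^p$, $y^s$ is Lipschitz in $\theta$ and $\omega$ exceeds a power of $1/n$, small cubes give $K=O(p\log n)$. A moving discontinuity such as $y^s(x,\theta)=1\{x\le\theta\}$ on $[0,1]^2$ is allowed, with $\omega=1$ and $K=\log n$. The parameter may also be infinite-dimensional.

The usual sampling inequalities bound an $L_2$ norm by an empirical norm plus the roughness of the function at scale $h$. Applied to a rough computer model they lose a term $\varrho(h)$. The next lemma reduces this loss by the factor $\sqrt{K/n}$, although $\mathcal P_h$ may have dimension of order $n$.

\begin{lemma}\label{le:sampling}
Let $(\omega,K)$ be admissible and $\omega\ge\varrho(h)$. With probability at least $1-C/n$, we have $\max_j\|w_j\|_n^2\lesssim\omega^2K/n$ and
\begin{equation}\label{sampling}
\|y_\theta-y_{\theta'}+P\|\lesssim\|y_\theta-y_{\theta'}+P\|_n+\omega\sqrt{K/n}
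\end{equation}
for all $\theta,\theta'\in\Theta$ and $P\in\mathcal P_h$.
\end{lemma}

We compare the posterior with an oracle that knows $\zeta$ and $\sigma_0$. The oracle chooses a parameter $\theta_*\in\Theta$, an approximation $f\in H^m(\Omega)$ of the discrepancy, and a number of degrees of freedom $k\in[1,n]$. These choices are arbitrary but non-random. Its error is
\begin{equation}\label{eta}
\eta^2=\|\epsilon(\cdot,\theta_*)-f\|_*^2+k^{-2m/d}\|f\|_{H^m(\Omega)}^2+\frac{\sigma_0^2k}{n}+\frac{\omega^2K}{n}.
\end{equation}
Only the first term depends on the design, and its mean is $\asymp\|\epsilon(\cdot,\theta_*)-f\|^2$. Put $N=n\eta^2/\sigma_0^2\in(0,\infty]$ and, for a small constant $c_0$,
\[
\Gamma=1\quad\text{if }N\le c_0h^{-d},\qquad\Gamma=(nh^d)^{1+2m/d}\quad\text{otherwise}.
\]
For the stratified design, $\Gamma$ is always bounded by a constant. For the uniform design, $\Gamma=1$ unless $\sigma_0^2\lesssim\eta^2\log n$, and $\Gamma$ is at most of the order of a power of $\log n$.

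\begin{theorem}\label{th:oracle}
Suppose the design is uniform or stratified, and $(\omega,K)$ is admissible with $\omega\ge\max\{\sigma_0,\varrho(h)\}$. With probability at least $1-C/n$, the following hold whenever $n^{-A}\le\eta\le n^A$:
\begin{align}
\|\hat\zeta-\zeta\|_*^2\le E\big(\|\zrep-\zeta\|_*^2\,\big|\,\by\big)&\lesssim\Gamma\eta^2,\label{main1}\\
|E(\delta|\by)|_m^2&\lesssim\Gamma\min(N,n)^{2m/d}\eta^2,\label{main2}\\
E\big(\big|\sigma^2-|e|^2/n\big|\,\big|\,\by\big)&\lesssim\Gamma\eta^2+\sigma_0^2n^{-1/2}.\label{main3}
\end{align}
\end{theorem}

Consider the setting of Theorem 3 of \cite{TW18}: the design is uniform, $\sigma_0>0$ is fixed, $y^s$ is Lipschitz and $\epsilon(\cdot,\theta_*)\in H^m(\Omega)$. Let $\theta$ have a density bounded below on a cube. Take $f=\epsilon(\cdot,\theta_*)$, $k=n^{d/(2m+d)}$ and $\omega=\sigma_0$. Then $\Gamma=1$ for large $n$, and (\ref{main1}) gives the rate $n^{-m/(2m+d)}$ in the empirical and $L_2$ norms, without any tuning. The right side of (\ref{main2}) is bounded. If the $\epsilon(\cdot,\theta)$ are bounded in $H^m(\Omega)$, this yields $\|\hat\zeta-\zeta\|_{H^m(\Omega)}=O_p(1)$, the remaining conclusion of that theorem.

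The predictive variance of a new response is $\mathrm{Var}(\zrep(x)|\by)+E(\sigma^2|\by)$. In the same setting, (\ref{main1}) and (\ref{main3}) show that it tends to $\sigma_0^2$ in $L_1(\Omega)$ at the rate $n^{-1/2}$. This is faster than the rate in Theorem 4 of \cite{TW18}, which is stated in the uniform norm. Root-$n$ inference for a fixed noise level in Gaussian process regression is due to \cite{JZ13}.

\subsection{A Minimax Perspective}

We now show that Theorem \ref{th:oracle} is sharp. Let $\Theta=[0,1]^p$, and let $\mathcal M$ be the class of computer models with
\[
\|y_\theta\|_{C^\beta(\Omega)}\le1,\qquad\sup_\Omega|y_\theta-y_{\theta'}|\le\max_l|\theta_l-\theta_l'|.
\]
Let $\mathcal F(y^s)=\{y_\theta+g:\theta\in\Theta,\ \|g\|_{H^s(\Omega)}\le R\}$, and recall $\Psi_n$ from (\ref{Psi}).

\begin{theorem}\label{th:minimax}
Fix $\beta>0$, $0<s\le m$ and $p\ge1$. The following hold for all large $n$, uniformly in $R,\sigma_0\in[0,1]$. The constants may depend on $\beta$ and $s$, but not on $p$.
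\begin{itemize}
\item[(a)] Use the stratified design and the uniform prior on $\Theta$. For all $y^s\in\mathcal M$, $\zeta\in\mathcal F(y^s)$ and $t\ge1$,
\[
P\big(\|\hat\zeta-\zeta\|^2>Ct\Psi_n\big)\le1/t+C/n.
\]
\item[(b)] For every distribution of $\bx$ on $\Omega^n$ there is $y^s\in\mathcal M$ such that every predictor $\check\zeta$, which may depend on $y^s,R,s$ and $\sigma_0$, satisfies
\[
\sup_{\zeta\in\mathcal F(y^s)}P\big(\|\check\zeta-\zeta\|^2\ge c\Psi_n\big)\ge1/16.
\]
\item[(c)] If $\bx$ is non-random, (b) also holds with $\Psi_n$ replaced by $n^{-2\beta/d}$.
\end{itemize}
\end{theorem}

For exact data and $s=m>\beta$, the KO predictor has $L_2$ error of order at most $n^{-m/d}+n^{-\beta/d-1/2}\sqrt{\log n}$. Theorem 1 of \cite{TW18} gives no bound here, because its supremum over $\theta$ may be infinite. An argument that treats $\epsilon(\cdot,\theta)$ as a generic function of smoothness $\beta$ cannot go below $n^{-\beta/d}$. Part (c) shows that randomizing the design is necessary for this gain to hold over $\mathcal M$.

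\section{Discussions}\label{Sec:disc}

Our results quantify what calibration contributes to prediction. When the noise level and the discrepancy are fixed and $s=m$, the error bound is proportional to $R^{d/(2m+d)}$, where $R$ is the smallest norm of the discrepancy. This confirms the heuristic of \cite{TW18} for the posterior itself. When the best discrepancy is small, or smoother than the computer output, the rate improves as well. For a perfect Lipschitz model at a fixed noise level, the squared error is $O_p(p\log n/n)$, although a nonparametric discrepancy remains in the model.

Theorem \ref{th:oracle} assumes no relation between $\zeta$ and $y^s$. It therefore applies when an expensive code is replaced by a fixed surrogate, with $\omega$ and $K$ computed for the surrogate. The error of the surrogate then enters only at $\theta_*$. We have not treated the joint posterior of the code and the discrepancy.

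Some questions remain open. We do not know whether the logarithmic factor $\Gamma$ is needed for uniform designs with very small noise. Designs built from a particular computer model may reduce the term $n^{-2\beta/d}p\log n/n$, and Theorem \ref{th:minimax}(b) does not cover them. We have kept the noise Gaussian and $\upsilon$ fixed, so the adaptation extends to smoothness $m$ only. Finally, we make no claim of optimality in the uniform norm for noisy data, where a different amount of smoothing is required \citep{TZ24}.

\appendix

\section{Technical Proofs}\label{App}

We fix an interval $[\gamma_1,\gamma_2]\subset(0,\infty)$ of positive prior probability. On it, $a\asymp\tau$ and $\Sigma_\gamma\le C\Sigma_*$. We use the Bramble-Hilbert lemma in the following form, which follows from \cite{DS80}, Sobolev embedding and scaling. For a ball $B$ of radius $b$,
\begin{equation}\label{BH}
\inf_P\sup_B|f-P|\lesssim b^\upsilon|f|_{H^m(B)}.
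\end{equation}
The squares of the seminorms on the right, summed over balls with bounded overlap, are $\lesssim|f|_m^2$.

A \textit{system of $J$ bumps} means functions $\varphi_1,\ldots,\varphi_J$ supported on disjoint balls in $\Omega$ of radius $cJ^{-1/d}$. They are rescaled translates of a fixed smooth function with values in $[0,1]$, and equal one on the concentric balls of half the radius. For $t\ge0$,
\begin{equation}\label{bumps}
\Big\|\sum_lv_l\varphi_l\Big\|_{H^t(\R^d)}^2\le C_tJ^{2t/d-1}|v|^2.
\end{equation}
This is clear for integer $t$ and follows for other $t$ by interpolation.

\begin{proof}[Proof of Lemma \ref{le:approx}]
By equivalence of norms on polynomials, $T_b$ is uniformly bounded in the supremum norm on each cell. So (\ref{BH}) gives the first claim. The variance of $(\delta-T_b\delta)(x)$ is the supremum of $(f-T_bf)(x)^2$ over $\|f\|_{\mathcal H}\le1$, so the second claim follows from (\ref{native}). Finally, the sum of eigenvalues in question is the least mean squared distance from $\delta(\bx)$ to a subspace of dimension at most $\dim\mathcal P_b$. It is therefore at most $E|(\delta-T_b\delta)(\bx)|^2$.
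\end{proof}

\begin{proof}[Proof of Lemma \ref{le:det}]
For each $i\ge1$ there is a space $F_i$ of dimension less than $i$ with the following property. Every $f\in H^m(\R^d)$ agrees on $\Omega$ with $g+f'$, where $g\in F_i$ and
\[
\|f'\|_{H^m(\R^d)}+i^{m/d}\|f'\|_{L_2(\R^d)}\lesssim\|f\|_{H^m(\R^d)}.
\]
Indeed, let $\chi$ be a smooth cutoff that equals one on $\Omega$. Expand $\chi f$ in a Fourier series on a large cube, let $g$ be the part with frequencies below $ci^{1/d}$, and put $f'=\chi(\chi f-g)$. For bounded $i$ take $g=0$.

By (\ref{native}), $\|f'\|_{\mathcal H}\lesssim a^{-1}(1+\gamma i^{-1/d})^m\|f\|_{H^m(\R^d)}$. If $u\in\R^n$ is orthogonal to $g(\bx)$ for all $g\in F_i$, it follows that
\[
u^\T\Sigma_*u\asymp\sup_{\|f\|_{H^m(\R^d)}\le1}\{u^\T f(\bx)\}^2\lesssim a^{-2}(1+\gamma i^{-1/d})^{2m}\,u^\T\tau^2\Sigma_\gamma u.
\]
By the Courant-Fischer theorem, the $i$th smallest eigenvalue of $\Sigma_*^{-1}\tau^2\Sigma_\gamma$ is at least $ca^2(1+\gamma i^{-1/d})^{-2m}$. Multiply these bounds, using
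\[
1+\gamma i^{-1/d}\le(n/i)^{1/d}(1+\gamma n^{-1/d}),\qquad n^n/n!\le e^n.
\]
This proves the first claim. Since $(1+t)^m\le C\exp(ct^d)$, we have $G(\gamma)\le e^{Cn}\exp(c\gamma^d)$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Restrict $\theta$ to the set in (\ref{mass}), $\gamma$ to $[\gamma_1,\gamma_2]$, and $\tau$ to $[R/\sqrt n,2R/\sqrt n]$. This set has prior probability at least $e^{-Cn}$. On it $Q\lesssim n$ and $\det V\le(CR^2/n)^n\det\Sigma_*$. Hence
\[
M(\by)\ge(CR^2/n)^{-n/2}(\det\Sigma_*)^{-1/2}.
\]
Let $U=a^2(n+Q)$. Since $(1+Q/n)^{n/2}\le e^{Q/2}$, Lemma \ref{le:det} shows that $U^{n/2}$ times the likelihood is at most $n^{n/2}G(\gamma)(\det\Sigma_*)^{-1/2}$. Integrating and dividing by $M(\by)$ gives $E(U^{n/2}|\by)\le(CR^2)^{n/2}$. Thus $E(U|\by)\lesssim R^2$.

By Theorem 3.14 of \cite{W05}, for $h\le h_0$ and $x\in\Omega$ there are weights on the design points in $B(x,Ch)$, with bounded absolute sum, that reproduce $P(x)$ for every polynomial $P$. So every function $g$ that vanishes on $\bx$ satisfies
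\begin{equation}\label{zeros}
|g(x)|\lesssim\inf_P\sup_{B(x,Ch)\cap\Omega}|g-P|.
\end{equation}
Choose $\theta_*$ with $\|\epsilon(\cdot,\theta_*)\|_{H^m(\Omega)}\le2R$, and apply (\ref{zeros}) to
\[
y_\theta+\hat\delta-\zeta=(y_\theta-y_{\theta_*})+\hat\delta-\epsilon(\cdot,\theta_*).
\]
Since $|\hat\delta|_m^2\lesssim a^2Q\le U$, (\ref{BH}) bounds the square of this function by a multiple of $\varrho(Ch)^2+h^{2\upsilon}(U+R^2)$.

The conditional variance of $\delta(x)$ is the supremum of $g(x)^2$ over $\|g\|_{\mathcal H}\le1$ with $g(\bx)=0$. By (\ref{zeros}), it is $\lesssim a^2h^{2\upsilon}\le Uh^{2\upsilon}$. Adding the two bounds and taking the posterior mean bounds $E\{(\zrep(x)-\zeta(x))^2|\by\}$ as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:design}]
A ball as in (a) meets $\Omega$ in volume $\asymp t^d$. For the stratified design, (a) follows by counting strata. For the uniform design, it follows from Chernoff's bound and a union bound over dyadic radii and an $\ell_n$-net of centers.

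By equivalence of norms on polynomials, applied to $P$ and its gradient, $|P|\ge c\sup_Z|P|$ on some ball of radius $c'h$ inside $Z$. If $C_0$ is large, (a) applies to this ball and gives (b).

For (c), let $q_i$ be the minimum of $n^{-1/d}$ and the distances $|x_i-x_j|$, $j<i$. The determinant is the product of the successive conditional variances of a process with covariance $C_1$. A bump of radius $q_i$ at $x_i$ vanishes at the earlier points and has squared $H^m$ norm $\lesssim q_i^{-2\upsilon}$. Hence $\det\Sigma_*\ge\prod_icq_i^{2\upsilon}$.

Under both designs, $P(n^{1/d}q_i\le t\,|\,x_1,\ldots,x_{i-1})\le Ct^d$ for $t<1$. In the stratified case this holds because $x_i$ has density $\lesssim n$ and only boundedly many points lie within $n^{-1/d}$ of its stratum. Thus $E\prod_i(n^{1/d}q_i)^{-d/2}\le C^n$, and Markov's inequality gives (c) with probability at least $1-e^{-n}$.
\end{proof}

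\begin{proof}[Proof of Lemma \ref{le:sampling}]
If $X$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}\label{chernoff}
P(X\ge2EX+t)\le e^{-t},\qquad P(X\le EX/2-t)\le e^{-t}.
\end{equation}
There are at most $e^K$ sets $\Theta_j$. The first inequality, with $X=n\|w_j\|_n^2/\omega^2$ and $t=2K$, gives the bound on $\max_j\|w_j\|_n$. It now suffices to prove (\ref{sampling}) for the at most $e^{2K}$ functions $g=y_{\theta_j}-y_{\theta_{j'}}$.

Condition on a half $\bx'$ that satisfies (a) and (b) of Lemma \ref{le:design}. Let $I$ be the least squares projection onto $\mathcal P_h$ based on $\bx'$ alone. By (b),
\begin{equation}\label{stable}
\sup_Z|Iv|^2\lesssim(nh^d)^{-1}\sum_{x\in\bx'\cap Z}v(x)^2
\end{equation}
for every function $v$ and cell $Z$. So $I$ is bounded in the supremum norm on each cell. As it reproduces polynomials, $u=g-Ig$ satisfies $|u|\lesssim\varrho(h)\le\omega$.

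The function $u$ depends neither on $P$ nor on $\bx''$, and the average distribution of the points of $\bx''$ is uniform. The second inequality of (\ref{chernoff}), applied on $\bx''$ with $t=3K$, gives
\[
\|u\|^2\lesssim\|u\|_n^2+\omega^2K/n
\]
for all pairs $(j,j')$, with probability at least $1-e^{-K}$.

For $P\in\mathcal P_h$ we have $g+P=u+I(g+P)$. By (\ref{stable}) and Lemma \ref{le:design}(a), $\|I(g+P)\|_*\lesssim\|g+P\|_n$. Therefore $\|u\|_n\lesssim\|g+P\|_n$ and $\|g+P\|\lesssim\|u\|+\|g+P\|_n$. Together with the last display, these prove (\ref{sampling}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
We may assume that $n$ is large. Fix a design for which the conclusions of Lemmas \ref{le:design} and \ref{le:sampling} hold and $n^{-A}\le\eta\le n^A$. We work on the event $n\sigma_0^2/2\le|e|^2\le2n\sigma_0^2$. Put
\[
D=\|\zrep-\zeta\|_n+\|\delta-T_h\delta\|_*.
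\]
We have
\[
\zrep-\zeta=\{y_\theta-y_{\theta_*}+T_h(\delta-f)\}+(\delta-T_h\delta)-(f-T_hf)-\{\epsilon(\cdot,\theta_*)-f\}.
\]
Apply (\ref{sampling}) to the first term and (\ref{star}) to the third. This gives, for all $\theta$ and $\delta$,
\begin{equation}\label{reduce}
\|\zrep-\zeta\|_*\lesssim D+\{1+(kh^d)^{m/d}\}\eta.
\end{equation}

\textit{Step 1: the marginal likelihood.} Let $\Theta_{j_*}$ contain $\theta_*$. For $\theta\in\Theta_{j_*}$, the vector $v_\theta=\epsilon(\bx,\theta)-f(\bx)$ satisfies $|v_\theta|^2\lesssim n\eta^2$. Let $\bar v$ be its prior average over $\Theta_{j_*}$. Suppose that numbers $\bar\sigma,\bar N$ satisfy
\[
|\log\bar\sigma|\lesssim\log n,\qquad\max(k,K)\le\bar N\le n,\qquad n\eta^2\le\bar\sigma^2\bar N.
\]
We claim that
\begin{equation}\label{evidence}
-2\log M(\by)\le n\log(2\pi\bar\sigma^2)+\frac{|e|^2+2e^\T\bar v}{\bar\sigma^2}+C\bar N.
\end{equation}
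Put $\bar\tau^2=\bar\sigma^2\bar N^{2m/d}/n$, and restrict the prior to
\[
\theta\in\Theta_{j_*},\quad\sigma\in[\bar\sigma,(1+1/n)\bar\sigma],\quad\tau\in[\bar\tau,2\bar\tau],\quad\gamma\in[\gamma_1,\gamma_2].
\]
This set has probability at least $e^{-K}n^{-C}\ge e^{-C'\bar N}$. On it, Lemma \ref{le:approx} with $\dim\mathcal P_b$ of order $i$ and at most $i/2$ shows that the $i$th largest eigenvalue of $\Sigma_\gamma$ is $\lesssim ni^{-2m/d}$. For bounded $i$ we use $\mathrm{tr}\,\Sigma_\gamma=n$ instead. Since $2m>d$,
\[
\log\det(V/\bar\sigma^2)\le2+\sum_{i\ge1}\log\{1+C(\bar N/i)^{2m/d}\}\lesssim\bar N.
\]
Taking $g=f$ in (\ref{Q}) gives $Q\le|e+v_\theta|^2/\bar\sigma^2+C\|f\|_{H^m(\Omega)}^2/\bar\tau^2$. The last term is $\lesssim\bar N$ because $k\le\bar N$. Jensen's inequality for the restricted prior now proves (\ref{evidence}).

\textit{Step 2: a bound for every noise level.} Take $\bar\sigma^2=\eta^2+\sigma_0^2$ and $\bar N=n$. Then (\ref{evidence}) gives $M(\by)\ge(C\bar\sigma^2)^{-n/2}$. Define
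\[
U=(\sigma^2+a^2n^{-2\upsilon/d})(1+Q/n).
\]
We have $\det V\ge\max\{\sigma^{2n},\det(\tau^2\Sigma_\gamma)\}$. By Lemmas \ref{le:det} and \ref{le:design}(c), $U^{n/2}$ times the likelihood is at most $C^nG(\gamma)$. Hence
\begin{equation}\label{moment}
E(U^{n/2}|\by)\le(C\bar\sigma^2)^{n/2}.
\end{equation}

Condition also on $(\theta,\sigma,\tau,\gamma)$. By (\ref{Q}), the mean of $|\by-\zrep(\bx)|^2/n$ is at most $\sigma^2(Q/n+1)\le U$. Moreover, $|\hat\delta|_m^2\lesssim a^2Q\le n^{2m/d}U$. By (\ref{star}) and Lemma \ref{le:approx}, the mean of $\|\delta-T_h\delta\|_*^2$ is
\[
\lesssim a^2(h^{2m}Q+h^{2\upsilon})\lesssim\Lambda U,\qquad\Lambda=(nh^d)^{2m/d}.
\]
The fourth moment of a Hilbert norm of a Gaussian vector is at most three times the square of its second moment. So (\ref{moment}) yields
\begin{equation}\label{crude}
E(D^4|\by)\lesssim\Lambda^2\bar\sigma^4,\qquad E(|\hat\delta|_m^4|\by)\lesssim n^{4m/d}\bar\sigma^4,\qquad E(\sigma^4|\by)\lesssim\bar\sigma^4.
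\end{equation}
If $N>c_0h^{-d}$, then $\bar\sigma^2\lesssim nh^d\eta^2$ and $n\lesssim nh^d\min(N,n)$. In this case (\ref{reduce}) and (\ref{crude}) prove all three claims.

\textit{Step 3: a change of measure.} Assume from now on that $N\le c_0h^{-d}$. Then $\eta\le\sigma_0$ and $\max(k,K)\le N\le c_0n$. The constants below do not depend on $c_0$, which is chosen last. With probability at least $1-e^{-N}$ we have $e^\T\bar v\lesssim\sigma_0^2N$. Then (\ref{evidence}), applied to the pair $(\sigma_0,N)$, gives
\[
M(\by)\ge e^{-C_1N}p_0(\by),
\]
where $p_0$ is the true density of $\by$.

We use a standard device from the theory of posterior contraction \citep{GGV00}. Let $\mathbb P$ be the joint law of the parameters, $\delta$ and $\by$ under the prior and (\ref{model}). For any event $\mathcal B$ concerning these variables,
\[
\int_{\{M\ge e^{-C_1N}p_0\}}\pi(\mathcal B|\by)p_0(\by)\,d\by\le e^{C_1N}\mathbb P(\mathcal B).
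\]
Put $\kappa=4+4m/d$, and call $\mathcal B$ \textit{negligible} if $\mathbb P(\mathcal B)\le e^{-(C_1+1+\kappa)N}$. Since $N\ge\log n$, Markov's inequality shows that a negligible event has posterior probability at most $n^{-\kappa}$, except for data of probability $O(1/n)$. We shall discard a bounded number of such events. By (\ref{moment}), we may also discard $\{\sigma>C\sigma_0\}$, whose posterior probability is at most $e^{-n}$.

\textit{Step 4: the amplitude of the discrepancy.} The event $\{\gamma>CN^{1/d}\}$ is negligible for large $C$, and we discard it. Take a system of $J=\lceil N\rceil$ bumps, and let $W_0\subset\R^n$ consist of the vectors $u=\varphi(\bx)$ with $\varphi=\sum_lv_l\varphi_l$. If $c_0$ is small, Lemma \ref{le:design}(a) gives $|u|^2\gtrsim n|v|^2/N$. In particular $\dim W_0=J$. By the reproducing property, (\ref{native}) and (\ref{bumps}),
\[
|u|^4=\{u^\T\varphi(\bx)\}^2\le u^\T Vu\,\|\varphi\|_{\mathcal H}^2\lesssim u^\T Vu\,\frac{N^{2m/d}|u|^2}{na^2}.
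\]
So if $a^2>C_2\sigma_0^2N^{2m/d}/n$, the quadratic form $V$ is at least $cC_2\sigma_0^2$ on unit vectors of $W_0$.

Let $\mathsf P_0$ be the orthogonal projection onto $W_0$. Given such parameters, bounding the Gaussian density by its maximum shows that the event
\[
|\mathsf P_0\{\by-\zeta(\bx)\}|\le3\sigma_0\sqrt J
\]
has $\mathbb P$-probability at most $(C/C_2)^{J/2}$. Its intersection with $\{a^2>C_2\sigma_0^2N^{2m/d}/n\}$ is therefore negligible for large $C_2$. The actual data belong to the displayed event with probability at least $1-e^{-N}$. We may thus assume
\begin{equation}\label{amp}
a^2\lesssim\sigma_0^2N^{2m/d}/n.
\end{equation}

Put $b=N^{-1/d}\ge h$, and let $t\in\{b,h\}$. Under $\mathbb P$, given the parameters, $\|\delta-T_t\delta\|_*$ has mean $\lesssim at^\upsilon$ by Lemma \ref{le:approx}. By (\ref{star}), its Lipschitz constant with respect to $\|\cdot\|_{\mathcal H}$ is $\lesssim at^m$. Gaussian concentration and (\ref{amp}) show that, outside a negligible event,
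\begin{equation}\label{sieve}
\|\delta-T_b\delta\|_*+\|\delta-T_h\delta\|_*\lesssim ab^\upsilon+ab^m\sqrt N\lesssim\eta.
\end{equation}

\textit{Step 5: the error at the design points.} Now let $u=\zrep(\bx)-\zeta(\bx)$, so that $u=e-\sigma e'$ for the actual data. For each set $\Theta_j$, let $\mathsf P_j$ be the orthogonal projection onto the span of $\epsilon(\bx,\theta_j)$ and $\{P(\bx):P\in\mathcal P_b\}$. Its rank is $\lesssim N$. Since $K\le N$, the actual noise satisfies $\max_j|\mathsf P_je|\lesssim\sigma_0\sqrt N$ with probability at least $1-e^{-N}$.

Let $j$ be the index with $\theta\in\Theta_j$. Under $\mathbb P$, the vector $e'$ is standard normal and independent of $(j,u)$. So, outside a negligible event,
\begin{equation}\label{eprime}
|\mathsf P_je'|\lesssim\sqrt N,\qquad|u^\T e'|\lesssim\sqrt N|u|,\qquad|e'|^2\lesssim n.
\end{equation}
As $\sigma\lesssim\sigma_0$, we obtain $|\mathsf P_ju|\lesssim\sigma_0\sqrt N=\sqrt n\,\eta$. By (\ref{sieve}) and the bound on $\|w_j\|_n$, also $|u-\mathsf P_ju|\lesssim\sqrt n\,\eta$. Hence $D\lesssim\eta$ outside the discarded events.

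By (\ref{crude}) and the Cauchy-Schwarz inequality, the discarded events contribute $\lesssim\Lambda\sigma_0^2n^{-\kappa/2}\lesssim\eta^2$ to $E(D^2|\by)$. Since $kh^d\le1$, (\ref{reduce}) proves (\ref{main1}). The first inequality there is Jensen's.

\textit{Step 6: the noise variance.} Expanding $|e|^2=|u+\sigma e'|^2$ and using (\ref{eprime}), we find that outside the discarded events
\begin{equation}\label{resid}
\big|\sigma^2|e'|^2-|e|^2\big|\lesssim n\eta^2.
\end{equation}
Given $\by,\theta,\tau,\gamma$ and $\delta$, the variable $|e'|^2=|\by-\zrep(\bx)|^2/\sigma^2$ has a density proportional to $t^{n/2-1}\exp(-t/2)g(t)$, where $\log g$ is Lipschitz in $\log t$. By monotonicity of likelihood ratios, it lies stochastically between $\chi^2_{n-C}$ and $\chi^2_{n+C}$. Thus $E\{(|e'|^2-n)^2|\by\}\lesssim n$. With (\ref{crude}), this gives
\[
E\big(\sigma^2\big|1-|e'|^2/n\big|\,\big|\,\by\big)\lesssim\sigma_0^2n^{-1/2}.
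\]
We combine this with (\ref{resid}), and bound the contribution of the discarded events by (\ref{crude}) as before. This proves (\ref{main3}).

\textit{Step 7: the Sobolev seminorm.} If $c_0$ is small, (\ref{resid}) and (\ref{eprime}) imply $\sigma\gtrsim\sigma_0$. Let $S=\tau^2\Sigma_\gamma V^{-1}$, so that $0\le S\le I_n$. By Lemma \ref{le:approx} and (\ref{amp}),
\[
\mathrm{tr}\,S\le\dim\mathcal P_b+Cna^2b^{2\upsilon}/\sigma^2\lesssim N.
\]
We have $\|\hat\delta\|_{\mathcal H}^2=\xi^\T S\xi$ with $\xi=V^{-1/2}z$. Under $\mathbb P$, given the parameters, $\xi$ is standard normal. Hence $\|\hat\delta\|_{\mathcal H}^2\lesssim\mathrm{tr}\,S+N$ outside a negligible event, and then
\[
|\hat\delta|_m^2\lesssim a^2N\lesssim N^{2m/d}\eta^2.
\]
The discarded events contribute $\lesssim n^{2m/d-\kappa/2}\sigma_0^2\lesssim\eta^2$ to $E(|\hat\delta|_m^2|\by)$. Since $E(\delta|\by)=E(\hat\delta|\by)$, Jensen's inequality proves (\ref{main2}).
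\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
(a) Take $r\ge\beta$ and $\omega=\sigma_0+Cn^{-\beta/d}$. Equal cubes with side of order $n^{-\beta/d-1/2}$ satisfy (\ref{adm}) with $K\asymp p\log n$. Write $\zeta=y_{\theta_*}+g$, extend $g$ to $\R^d$, and let $f$ be its part with frequencies below $k^{1/d}$. Then
\[
\|g-f\|^2+k^{-2m/d}\|f\|_{H^m(\Omega)}^2\lesssim R^2k^{-2s/d}.
\]
Choosing $k\in[1,n]$ to minimize $R^2k^{-2s/d}+\sigma_0^2k/n$ gives $E\eta^2\lesssim\Psi_n$. We may assume $t\le n$. With probability at least $1-1/t$ we have $n^{-2\beta/d-1}\le\eta^2\le Ct\Psi_n$, and Theorem \ref{th:oracle} applies with $A$ large enough.

(b) We use Assouad's method; see \cite{Ts09}. From a system of $J$ bumps select the $L\le J$ whose supports have the smallest expected numbers of design points. At least $L/2$ of these expected numbers are at most $2n/J$. Consider
\[
\zeta_v=\alpha\sum_{l=1}^Lv_l\varphi_l,\qquad v\in\{-1,1\}^L,
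\]
and suppose that
\begin{equation}\label{assouad}
J\ge4n\qquad\text{or}\qquad8n\alpha^2\le\sigma_0^2J.
\end{equation}
Changing the sign of one of those $L/2$ bumps changes the law of $(\bx,\by)$ by at most $1/2$ in total variation. In the first case the bump is missed with probability at least $1/2$, and in the second we use Pinsker's inequality.

Estimate $v_l$ by the sign of $\int\check\zeta\varphi_l$. For uniformly distributed $v$, the expected number of wrong signs is at least $L/8$. So for some $v$, at least $L/16$ signs are wrong with probability at least $1/16$. Each wrong sign contributes at least $\alpha^2\|\varphi_l\|^2$ to the squared error. On this event,
\begin{equation}\label{lower}
\|\check\zeta-\zeta_v\|^2\gtrsim\alpha^2L/J.
\end{equation}

It suffices to obtain the largest of the four terms of $\Psi_n$ from (\ref{lower}). For the first two, take $y^s=0$, $L=J$ and $\alpha=cRJ^{-s/d}$. Then $\zeta_v\in\mathcal F(y^s)$ by (\ref{bumps}). The choice $J=4n$ gives $R^2n^{-2s/d}$. For $\sigma_0>0$, put $k_*=(nR^2/\sigma_0^2)^{d/(2s+d)}$, so that the second term equals $\sigma_0^2k_*/n$. If $k_*\ge1$, the choice $J=\lceil k_*\rceil$ gives this term. If $k_*<1$, it is smaller than $\sigma_0^2p\log n/n$.

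For the last two terms, let $q$ be the largest integer with $2^q\le n^{\min(\beta/d,1/4)}$, and put $L=pq\asymp p\log n$. Let $\psi:[0,1]\to[-1,1]^q$ be a piecewise linear path through all the vertices, with Lipschitz constant at most $2^{q+1}$ in the maximum norm. Define
\[
y^s(x,\theta)=\alpha\sum_{i=1}^p\sum_{l=1}^q\psi_l(\theta_i)\varphi_{(i-1)q+l}(x).
\]
Every $\zeta_v$ equals some $y_\theta$. We have $y^s\in\mathcal M$ provided that $2^{q+1}\alpha\le1$ and $C\alpha J^{\beta/d}\le1$. For large $n$, these conditions and (\ref{assouad}) hold for each of the choices
\[
(J,\alpha)=\big(L,\,c\sigma_0\sqrt{L/n}\big),\qquad(J,\alpha)=\big(4n,\,cn^{-\beta/d}\big).
\]
By (\ref{lower}), they give $\sigma_0^2L/n$ and $n^{-2\beta/d}L/n$ respectively.

(c) In a system of $4n$ bumps, at least $3n$ vanish on $\bx$. Let $\varphi$ be their sum and $y^s(x,\theta)=cn^{-\beta/d}\theta_1\varphi(x)$. Then $y^s\in\mathcal M$. The values $\theta_1=0$ and $\theta_1=1$ give the same law of the data, and the corresponding functions are at $L_2$ distance $\gtrsim n^{-\beta/d}$. For one of them, the error is at least half this distance with probability at least $1/2$.
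\end{proof}

\begin{thebibliography}{99}

\bibitem[Dai and Chien(2018)]{DC18} Dai, X. and Chien, P. (2018). Another look at statistical calibration: a non-asymptotic theory and prediction-oriented optimality. arXiv:1802.00021.

\bibitem[de Jonge and van Zanten(2013)]{JZ13} de Jonge, R. and van Zanten, J. H. (2013). Semiparametric Bernstein-von Mises for the error standard deviation. \textit{Electron. J. Stat.} 7.

\bibitem[DeVore et al.(2025)]{D25} DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

\bibitem[Dupont and Scott(1980)]{DS80} Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. \textit{Math. Comp.} 34.

\bibitem[Fang and Bhadra(2023)]{FB23} Fang, X. and Bhadra, A. (2023). Posterior concentration for Gaussian process priors under rescaled and hierarchical Mat\'ern and confluent hypergeometric covariance functions. arXiv:2312.07502.

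\bibitem[Ghosal et al.(2000)]{GGV00} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \textit{Ann. Statist.} 28.

\bibitem[Gu et al.(2022)]{GXW22} Gu, M., Xie, F. and Wang, L. (2022). A theoretical framework of the scaled Gaussian stochastic process in prediction and calibration. \textit{SIAM/ASA J. Uncertain. Quantif.} 10.

\bibitem[Karvonen et al.(2020)]{K20} Karvonen, T., Wynne, G., Tronarp, F., Oates, C. J. and S\"arkk\"a, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \textit{SIAM/ASA J. Uncertain. Quantif.} 8.

\bibitem[Kejzlar et al.(2021)]{K21} Kejzlar, V., Son, M., Bhattacharya, S. and Maiti, T. (2021). A fast and calibrated computer model emulator: an empirical Bayes approach. \textit{Stat. Comput.} 31.

\bibitem[Kennedy and O'Hagan(2001)]{KO01} Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. \textit{J. R. Stat. Soc. Ser. B} 63.

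\bibitem[Rosa(2025)]{R25} Rosa, P. (2025). $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503.

\bibitem[Rousseau and Szab\'o(2017)]{RS17} Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \textit{Ann. Statist.} 45.

\bibitem[Sanz-Alonso(2026)]{SA26} Sanz-Alonso, D. (2026). Non-asymptotic analysis of Mat\'ern regression: the roles of target and kernel lengthscales. arXiv:2608.22553.

\bibitem[Sniekers and van der Vaart(2015)]{SV15} Sniekers, S. and van der Vaart, A. W. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \textit{Electron. J. Stat.} 9.

\bibitem[Szab\'o et al.(2013)]{SVZ13} Szab\'o, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. \textit{Electron. J. Stat.} 7.

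\bibitem[Teckentrup(2020)]{T20} Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. \textit{SIAM/ASA J. Uncertain. Quantif.} 8.

\bibitem[Tsybakov(2009)]{Ts09} Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Tuo et al.(2020)]{TWW20} Tuo, R., Wang, Y. and Wu, C. F. J. (2020). On the improved rates of convergence for Mat\'ern-type kernel ridge regression, with application to calibration of computer models. \textit{SIAM/ASA J. Uncertain. Quantif.} 8.

\bibitem[Tuo and Wu(2016)]{TW16} Tuo, R. and Wu, C. F. J. (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \textit{SIAM/ASA J. Uncertain. Quantif.} 4.

\bibitem[Tuo and Wu(2018)]{TW18} Tuo, R. and Wu, C. F. J. (2018). Prediction based on the Kennedy-O'Hagan calibration model: asymptotic consistency and other properties. \textit{Statist. Sinica} 28. arXiv:1703.01326.

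\bibitem[Tuo and Zou(2024)]{TZ24} Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

\bibitem[van der Vaart and van Zanten(2009)]{VZ09} van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \textit{Ann. Statist.} 37.

\bibitem[Wendland(2005)]{W05} Wendland, H. (2005). \textit{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Xie and Xu(2021)]{XX21} Xie, F. and Xu, Y. (2021). Bayesian projected calibration of computer models. \textit{J. Amer. Statist. Assoc.} 116.

\end{thebibliography}

\end{document}
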